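\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\jin}{j_{\mathrm{in}}}
\newcommand{\jout}{j_{\mathrm{out}}}

\title{Robust Scheduling with Uncertain Start-Time Dependent Costs:\\ $\Sigma_2^p$-Completeness and Tight Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a two-stage problem on a single machine in which $n$ jobs are sequenced first, an adversary with a discrete budget then raises start-time dependent costs, and the start times are chosen last. Rodr\'iguez-Ballesteros et al.\ proved that evaluating a sequence is NP-hard if the adversary attacks whole time slots, and they conjectured that finding an optimal sequence is $\Sigma_2^p$-hard. We prove this conjecture. In the base model, where an attack changes a single cost coefficient, the problem is $\Sigma_2^p$-complete even if all durations are one and all costs lie in $\{0,1,2\}$. With costs in $\{0,1\}$, it is only NP-complete. For time-slot attacks, we show that approximation within a factor $n^{1-\varepsilon}$ is NP-hard for the evaluation problem and $\Sigma_2^p$-hard for the sequencing problem. Both exponents are best possible.
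\end{abstract}

\section{Introduction}

The price of running a job often depends on when it starts, and this price may still be unknown when the jobs have to be lined up. \citet{source} model this situation by two-stage robust optimization. A planner commits to an order of the jobs, a scenario is taken from a budgeted uncertainty set in the sense of \citet{BS}, and the planner then selects the cheapest start times compatible with the order.

For a continuous budget, they obtain a compact mixed-integer program. For a discrete budget, they use scenario generation \citep{ZZ}, and they support this choice by their Theorem~4: the adversarial problem, which asks for the worst scenario for a given order, is NP-hard. That theorem concerns an extended model in which one attack affects all jobs in a time slot. It does not cover the base model, in which one attack affects one coefficient, and it does not address approximation. They conjecture that the robust problem with a discrete budget is $\Sigma_2^p$-hard.

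Several related problems have been located in the polynomial hierarchy. \citet{GLW}, \citet{GW} and \citet{GJOW} prove $\Sigma_3^p$-hardness for two-stage problems with an NP-hard second stage. Here, the second stage is a shortest path problem. \citet{PKGH} classify two-stage problems with arbitrary linear constraints, including $\Sigma_2^p$-complete cases with continuous recourse, and \citet{BCCH} show that shortest path interdiction with fortification is $\Sigma_2^p$-complete. Those reductions are free to design the constraints or the graph. In the scheduling problem with unit durations, the graph is a grid in which waiting is free, and the planner can only permute its layers. The closest result on the adversary's side is due to \citet{PS}, who prove strong NP-completeness of shortest path interdiction in planar digraphs. They combine a tight budget with distinct capacities to keep crossing flows apart. Our Lemma~\ref{lem:game} uses a related idea, based on a tight budget and parity.

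Our contributions are threefold. First, we prove the conjecture for the base model, with unit durations and costs in $\{0,1,2\}$ (Theorem~\ref{thm:main}). The nominal problem is then an assignment problem, so uncertainty alone raises the complexity by two levels. The construction also shows that the adversarial problem of the base model is strongly NP-hard and that scenario generation can require exponentially many scenarios. Second, we show that the cost range cannot be reduced. If no deviation exceeds one, then the compact formulation for the continuous budget also solves the discrete problem (Theorem~\ref{thm:unit}). Third, for time-slot attacks, we strengthen the known NP-hardness to hardness of approximation within $n^{1-\varepsilon}$, lift this gap to $\Sigma_2^p$ for the robust problem, and give upper bounds of $n$ (Theorem~\ref{thm:slot}).

Section~\ref{sec:problem} fixes the notation. The three results are proved in Sections~\ref{sec:main}, \ref{sec:unit} and~\ref{sec:slot}, and Section~\ref{sec:concl} lists the questions that remain.

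\section{Problem description}\label{sec:problem}

We recall the model of \citet{source}, using permutations in place of their ordering variables. We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$.

\subsection{Nominal problem}

There is a set $J$ of $n$ jobs with positive integer durations $d_j$, and a horizon of slots $\mathcal T=\{0,\dots,T-1\}$ with $T\ge\sum_j d_j$. Starting job $j$ in slot $t$ costs $c_{jt}\ge0$, and the matrix $\bc$ is given explicitly. A \emph{schedule} for an order $\sigma=(\sigma(1),\dots,\sigma(n))$ consists of start times $t_j\in\mathcal T$ with $t_{\sigma(i+1)}\ge t_{\sigma(i)}+d_{\sigma(i)}$ for $i<n$. Let $\rec(\sigma,\bc)$ be the minimum of $\sum_j c_{jt_j}$ over these schedules. The nominal problem minimizes $\rec(\sigma,\bc)$ over $\sigma$.

The value $\rec(\sigma,\bc)$ is the distance from $(0,0)$ to $(n,T)$ in a network $G_\sigma$ on $\{0,\dots,n\}\times\{0,\dots,T\}$. For $t\in\mathcal T$, this network has \emph{waiting arcs} $(i,t)\to(i,t+1)$ of length zero and \emph{job arcs} $(i-1,t)\to(i,\min\{t+d_{\sigma(i)},T\})$ of length $c_{\sigma(i)t}$.

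All our hardness results use unit durations. They therefore also hold for execution-time dependent costs, which coincide with start-time dependent costs in this case.

\subsection{Robust setting}

All input numbers are nonnegative integers. The base model with a discrete budget uses the set
\[
\mathcal U_D(\Gamma)=\Big\{\bc: c_{jt}=\underline c_{jt}+\hat c_{jt}\delta_{jt},\ \delta_{jt}\in\{0,1\},\ \sum_{j,t}\delta_{jt}\le\Gamma\Big\}.
\]
The entry $(j,t)$ is \emph{attacked} if $\delta_{jt}=1$. Allowing $\delta_{jt}\in[0,1]$ gives the continuous set $\mathcal U_C(\Gamma)$. Time-slot attacks are described by
\[
\tilde{\mathcal U}_D(\Gamma)=\Big\{\bc: c_{jt}=\underline c_{jt}+\tilde c_{jt}\tilde\delta_{t},\ \tilde\delta_{t}\in\{0,1\},\ \sum_{t}\tilde\delta_{t}\le\Gamma\Big\}.
\]
For the set $\mathcal U$ under consideration, the \emph{adversarial problem} and the \emph{robust problem} are
\[
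\Adv(\sigma)=\max_{\bc\in\mathcal U}\rec(\sigma,\bc)\qquad\text{and}\qquad \OPT=\min_\sigma\Adv(\sigma).
\]
Their decision versions ask whether $\Adv(\sigma)>V$ and whether $\OPT\le V$, for a given integer $V$. For both discrete sets they belong to NP and to $\Sigma_2^p$, respectively, because $\rec$ is computable in polynomial time.

Our reductions start from a formula $\varphi$ in conjunctive normal form over variables $z_1,\dots,z_m$ and a number $k\le m$. We may assume that $m\ge2$, that no clause is empty, and that no clause contains a variable twice. Call $x\in\{0,1\}^k$ \emph{extendable} if $\varphi$ has a satisfying assignment with $z_i=x_i$ for all $i\in[k]$. It is $\Sigma_2^p$-complete to decide whether some $x$ is not extendable \citep{Sto,Wra}. For $k=0$, the only vector $x$ is extendable if and only if $\varphi$ is satisfiable.

\section{Proposed methodology}

We begin with the base model, for which we treat deviations of at most two and then deviations of at most one. Time-slot attacks require a different construction and come last.

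\subsection{Discrete budgeted uncertainty: completeness for $\Sigma_2^p$}\label{sec:main}

\begin{theorem}\label{thm:main}
The robust problem with uncertainty set $\mathcal U_D(\Gamma)$ is $\Sigma_2^p$-complete. This holds even if $d_j=1$, $\underline c_{jt}\in\{0,1,2\}$ and $\hat c_{jt}=2-\underline c_{jt}$ for all $j$ and $t$.
\end{theorem}

The proof passes through an auxiliary game in which the order is fixed and costs may be large or negative. A \emph{column game} has \emph{days} $0,\dots,S$, a budget $B\ge0$, and a sequence of \emph{columns}. The cost of a column depends on the day, on a vector $x\in\{0,1\}^k$, and on an attack. There are three kinds of columns.
\begin{itemize}
\item A \emph{fixed column} has a given integer cost $a(s)$ on each day $s$.
\item An \emph{attackable column} has a target day and a size $e\in\{1,2\}$. If attacked, it costs $e$ on its target day. In all other cases it costs zero.
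\item For each $i\in[k]$, there is one \emph{switch column} with two distinct days $s_i^0,s_i^1$. It costs $2$ on day $s_i^{x_i}$ and zero on all other days.
\end{itemize}
An \emph{attack} is a set of attackable columns of total size at most $B$. A \emph{route} assigns a day to every column so that the days are nondecreasing along the sequence. An attack \emph{defeats} $x$ if every route has nonnegative total cost.

\begin{lemma}\label{lem:game}
Given $\varphi$ and $k$, one can construct in polynomial time a column game with polynomially bounded numbers in which $x$ can be defeated if and only if $x$ is extendable. Moreover, no attack defeats two different vectors.
\end{lemma}

\begin{proof}
\emph{Construction.} The columns are grouped into stages $0,\dots,Q$. Stage $0$ is the opening stage and stage $Q$ is the closing stage. Each stage in between has a set $F\subseteq[m]$, and these middle stages are as follows.
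\begin{itemize}
\item For each $i\in[k]$, there is a \emph{switch stage} followed by a \emph{plain stage}, both with $F=\{i\}$.
\item For each clause, let $C^+$ and $C^-$ be the index sets of its unnegated and negated variables. There are three consecutive stages: a plain stage with $F=C^-$, a \emph{clause stage} with $F=C^+\cup C^-$, and a plain stage with $F=C^+$.
\end{itemize}
Put $S=Q+m$ and $H=m(Q+1)$. For $\ell\in\{0,\dots,m\}$, we call day $q+\ell$ \emph{lane} $\ell$ of stage $q$.

A stage consists of an entry column, some inner columns, and an exit column. The entry and exit columns are fixed, with costs $-Hs$ and $Hs$ on day $s$. There are two exceptions: the entry column of stage $0$ costs $-(H+1)s$, and the exit column of stage $Q$ costs $(H+1)s-Q$.

The first inner column of stage $q$ is fixed. It costs $b^q_\ell$ on lane $\ell$ and $H$ on all days that are not lanes of this stage. It is followed by attackable columns whose target days are lanes, as specified below, where $f_\ell=|F\cap[\ell]|$.
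\begin{center}
\begin{tabular}{lccc}
\toprule
stage and lane & $b^q_\ell$ & columns targeting the lane & their size\\
\midrule
opening stage, lane $\ell$ & $0$ & $\ell$ & $1$\\
closing stage, lane $\ell$ & $-\ell$ & $\ell$ & $1$\\
clause stage, lane $m$ & $-|F|$ & $|F|-1$ & $2$\\
switch stage, lane $m$ & $-1$ & $0$ & --\\
switch stage, lane $0$ & $-2$ & $1$ & $2$\\
any other lane $\ell$ of a middle stage & $-f_\ell$ & $f_\ell$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
If $q$ is the switch stage of $i$, its last inner column is the switch column with $s_i^0=q+m$ and $s_i^1=q$.

Between consecutive stages we insert a \emph{checkpoint}. It consists of fixed columns indexed by $r=S,S-1,\dots,0$, in this order, where column $r$ costs one on day $r$ and zero otherwise. The budget is $B=-\sum_{q,\ell}b^q_\ell-2k$, which is nonnegative.

\emph{The cost of a route.} Fix $x$ and an attack. Suppose that a route uses days $\alpha_q$ and $\beta_q$ for the entry and exit columns of stage $q$, pays $I_q$ for the inner columns, and pays $E_q$ for the following checkpoint. By telescoping, its cost is
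\begin{equation}\label{eq:route}
\sum_{q=0}^{Q}\big[(H+1)(\beta_q-\alpha_q)+I_q\big]+\sum_{q=0}^{Q-1}\big[\alpha_{q+1}-\beta_q-1+E_q\big].
\end{equation}
If $\alpha_{q+1}=\beta_q$, then $E_q=1$. Otherwise, $E_q=0$ is attained by putting the checkpoint columns with $r>\beta_q$ on day $\beta_q$ and the others on day $\beta_q+1$. The least value of a bracket in the second sum is thus $(\alpha_{q+1}-\beta_q-1)^+$.

Each bracket in the first sum is at least $-m$. It is at least $H-m$ unless the whole stage is spent on one of its lanes. By the choice of $H$, a route of negative cost therefore spends every stage $q$ on a single lane $\ell_q$. The possible lane sequences are those with $\ell_{q+1}\ge\ell_q-1$ for all $q<Q$.

Let $a^q_\ell$ be the total cost of the inner columns of stage $q$ on lane $\ell$, and put $h^q_\ell=a^0_\ell+\dots+a^q_\ell$. The cheapest route with a given lane sequence costs
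\begin{equation}\label{eq:lanes}
\sum_{q=0}^Q a^q_{\ell_q}+\sum_{q=0}^{Q-1}(\ell_{q+1}-\ell_q)^+
= h^Q_{\ell_Q}+\sum_{q=0}^{Q-1}\Big[h^q_{\ell_q}-h^q_{\ell_{q+1}}+(\ell_{q+1}-\ell_q)^+\Big].
\end{equation}
We claim that the attack defeats $x$ if and only if
\begin{equation}\label{eq:char}
h^Q_\ell=0\quad(0\le\ell\le m)\qquad\text{and}\qquad D^q_\ell:=h^q_\ell-h^q_{\ell-1}\in\{0,1\}\quad(0\le q<Q,\ \ell\in[m]).
\end{equation}
If \eqref{eq:char} holds, every term on the right of \eqref{eq:lanes} is nonnegative. Conversely, let the attack defeat $x$. Constant lane sequences give $h^Q_\ell\ge0$. The sum $\sum_\ell h^Q_\ell$ equals $\sum_{q,\ell}b^q_\ell+2k$ plus the size of the attack, so it is at most zero. Hence all $h^Q_\ell$ vanish. A sequence whose only change is from lane $\ell$ to lane $\ell-1$ after stage $q$ now costs $D^q_\ell$, and the opposite change costs $1-D^q_\ell$. This proves the claim.

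\emph{A defeated vector is extendable.} Assume \eqref{eq:char}. In a middle stage $q$, we have $a^q_\ell\equiv f_\ell\pmod 2$ for all lanes. Hence $D^q_\ell-D^{q-1}_\ell=a^q_\ell-a^q_{\ell-1}$ is odd exactly for $\ell\in F$. In other words, $D^q$ arises from $D^{q-1}$ by flipping the bits in $F$. Summing over $\ell$ gives
\begin{equation}\label{eq:flip}
a^q_m-a^q_0=\sum_{i\in F}\big(1-2D^{q-1}_i\big).
\end{equation}
Put $z=D^0$. This vector depends only on the attack, since stage $0$ has no switch column. The two stages of an index $i\in[k]$ flip every bit an even number of times, and so do the three stages of a clause. Each of these groups thus starts from the vector $z$.

Consider the switch stage of $i$. If $x_i=0$, then $a^q_m=1$ and $a^q_0\in\{-2,0\}$. If $x_i=1$, then $a^q_m=-1$ and $a^q_0\in\{0,2\}$. As the right side of \eqref{eq:flip} is $1-2z_i$, both cases give $z_i=x_i$. In particular, the attack determines $x$.

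At the start of a clause stage, the bits in $F$ are the truth values of the literals of the clause under $z$. If all of them were zero, \eqref{eq:flip} would give $a^q_m-a^q_0=|F|$. However, $a^q_0=0$ and $a^q_m\le|F|-2$. Hence $z$ satisfies $\varphi$.

\emph{An extendable vector can be defeated.} Let $z$ be a satisfying assignment that extends $x$. Define $D^0=z$, and obtain $D^1,\dots,D^{Q-1}$ by flipping the sets $F$. Condition \eqref{eq:char} holds if we can arrange that
\[
a^0_\ell=\sum_{i\le\ell}z_i,\qquad a^Q_\ell=-\sum_{i\le\ell}z_i,\qquad a^q_\ell=\sum_{i\in F\cap[\ell]}\big(1-2D^{q-1}_i\big)\quad(0<q<Q).
\]
These values lie in $\{0,\dots,\ell\}$, $\{-\ell,\dots,0\}$ and $\{-f_\ell,-f_\ell+2,\dots,f_\ell\}$, respectively. In a clause stage, the required $a^q_m$ is at most $|F|-2$, because the clause is satisfied. In the switch stage of $i$, we require $a^q_m=1-2x_i$ and $a^q_0=0$. According to the table, each required value is obtained by attacking a suitable number of columns. Since then $\sum_\ell h^Q_\ell=0$, the total size of these columns is exactly $B$.
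\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We turn the game of Lemma~\ref{lem:game} into a scheduling instance with unit durations.

\emph{Jobs.} Let $A$ be the maximum of $2S$ and the absolute values of all costs of fixed columns. Each column is replaced by a group of \emph{core jobs}, and each job $j$ receives a \emph{rate} $\gamma_j(s)\in\{0,1\}$ for every day $s$.
\begin{itemize}
\item A fixed column with costs $a(s)$ gives $2A$ jobs, indexed by $r=-A+1,\dots,A$. Job $r$ has rate one on day $s$ if and only if $a(s)\ge r$. The rates on day $s$ add up to $a(s)+A$. The \emph{offset} of the group is $A$.
\item An attackable column of size $e$ gives one job with constant rate $2-e$. The offset is $2-e$.
\item The switch column of $i$ gives the $2A$ jobs of a fixed column with costs $-2s$, then two jobs $u_i,v_i$ of rate zero, and then the $2A$ jobs of a fixed column with costs $2s$. The offset is $2A$.
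\end{itemize}
Let $K\ge2$ be the sum of the offsets, and put $V=K-1$. We add $V$ \emph{leading jobs} of rate zero. The \emph{canonical order} $\sigma_x$ lists the leading jobs and then the groups in the order of their columns, with $u_i$ before $v_i$ if $x_i=0$ and $v_i$ before $u_i$ if $x_i=1$. Let $W$ be the word obtained from this list by writing each such pair as $u_iv_iu_i$. The orders that are subsequences of $W$ are exactly the canonical ones.

\emph{Horizon.} The horizon is a concatenation of \emph{windows}, which are intervals of slots owned by one job. Outside its own windows, a job has nominal cost $2$. An attack raises an entry to $2$. The horizon consists of a test part followed by a main part.

The main part consists of days $0,\dots,S$. Each day has one window for each letter of $W$, in the order of $W$, except that $u_iv_iu_i$ is replaced by $v_iu_i$ on day $s_i^0$ and by $u_iv_i$ on day $s_i^1$. In its windows on day $s$, job $j$ has nominal cost $\gamma_j(s)$. On its target day, the job of an attackable column of size $e$ has a \emph{narrow} window of $e$ slots. All other windows of the main part have $B+2$ slots.

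Let $R$ be the number of matrix entries in the main part. The test part has a window of $R$ slots for each letter of $W$, in the order of $W$. In its test windows, a leading job has nominal cost one and a core job has nominal cost zero. We set $\Gamma=R+B$. The instance has polynomial size.

\emph{Step 1: If $\sigma$ is not canonical, then $\Adv(\sigma)>V$.} Attack all $R$ entries of the main part. Now every job costs $2$ outside its test windows. A schedule of cost at most $V$ would put every job into one of its test windows, and $\sigma$ would be a subsequence of $W$.

\emph{Step 2: If $x$ can be defeated, then $\Adv(\sigma_x)>V$.} To \emph{block} a window means to attack all entries of its owner in that window. Take an attack that defeats $x$. Block the narrow windows of its columns and the test window of the first leading job. This uses at most $\Gamma$ entries. Consider any schedule for $\sigma_x$. If a core job starts in the test part, then so do all leading jobs, and these alone cost at least $V+1$.

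Otherwise, every core job starts on some day and costs at least its rate on that day. We claim that each group uses a day $s$ such that the group costs at least its offset plus the cost of its column on day $s$.

For a fixed column, choose a used day $s$ that minimizes $a(s)$. Then each job with index $r\le a(s)$ costs at least one. For an attackable column, choose the day of its job. For a switch column, the argument for fixed columns gives used days $s\le s'$ such that its first and last $2A$ jobs together cost at least $2A+2(s'-s)$. This proves the claim unless $s=s'=s_i^{x_i}$. In that case, $u_i$ and $v_i$ both start on a day on which their windows appear in the wrong order, so one of them costs $2$.

The chosen days form a route. As this route has nonnegative cost, the schedule costs at least $K=V+1$.

\emph{Step 3: If $\bc\in\mathcal U_D(\Gamma)$ and $\rec(\sigma_x,\bc)>V$, then the columns whose narrow windows are blocked in $\bc$ form an attack that defeats $x$.} Some test window is blocked, since otherwise the test part contains a schedule of cost $V$. Hence at most $B$ entries of the main part are attacked. The columns in question therefore have total size at most $B$. Moreover, every window of $B+2$ slots contains two slots in which its owner is not attacked.

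Given a route, put the leading jobs on day $0$ and each group on the day of its column. Start every job in a window of its own, in an unattacked slot whenever there is one. This can be done consistently with $\sigma_x$, except for a pair $u_i,v_i$ on day $s_i^{x_i}$. For such a pair, use the window of the job that comes second in $\sigma_x$. Start the first job in the first slot of this window, at cost $2$, and the second job in a later unattacked slot, at cost zero. The cost of the schedule is $K$ plus the cost of the route. It exceeds $V=K-1$, so the route has nonnegative cost.

By the three steps, $\OPT\le V$ if and only if some $x$ cannot be defeated. By Lemma~\ref{lem:game}, this happens if and only if some $x$ is not extendable.
\end{proof}

Unless $\mathrm{NP}=\Sigma_2^p$, the robust problem therefore cannot be written in polynomial time as a mixed-integer linear minimization problem with the same optimal value. The construction has two further consequences.

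\begin{corollary}\label{cor:main}
Consider the instances described in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The adversarial problem is NP-complete on these instances.
\item[(b)] For each $k\ge2$, there is such an instance of size polynomial in $k$ for which every set $\mathcal U'\subseteq\mathcal U_D(\Gamma)$ with $\min_\sigma\max_{\bc\in\mathcal U'}\rec(\sigma,\bc)=\OPT$ has at least $2^k$ elements.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $k=0$ in Steps 2 and 3. For (b), take $m=k$ and a formula without clauses, so that $\OPT>V$. For each $x$, the set $\mathcal U'$ must contain a scenario with $\rec(\sigma_x,\bc)>V$. By Step 3 and the last assertion of Lemma~\ref{lem:game}, these scenarios are pairwise distinct.
\end{proof}

Part (b) needs no complexity assumption. It bounds the size of the final master problem in the iterative method of \citet{source}, however the scenarios are selected.

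\subsection{Unit deviations: exactness of the compact formulation}\label{sec:unit}

The parity argument above needs deviations of size two. The next result shows that they cannot be avoided. We write $\Adv_D$ and $\Adv_C$ for the adversarial values under $\mathcal U_D(\Gamma)$ and $\mathcal U_C(\Gamma)$.

\begin{theorem}\label{thm:unit}
Let $\hat c_{jt}\in\{0,1\}$ for all $j$ and $t$. Then $\Adv_D(\sigma)=\lfloor\Adv_C(\sigma)\rfloor$ for every order $\sigma$. In particular, every optimal order for $\mathcal U_C(\Gamma)$ is optimal for $\mathcal U_D(\Gamma)$. The robust problem with $\mathcal U_D(\Gamma)$ is NP-complete in this case, even if all durations are one, $\Gamma=1$, and all scenario costs lie in $\{0,1\}$.
\end{theorem}

The first assertion reflects the network structure of continuous shortest path interdiction, found by \citet{FH}. We derive it by the standard threshold rounding of distances.

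\begin{proof}
Since $\Adv_D(\sigma)$ is an integer, it is at most $\lfloor\Adv_C(\sigma)\rfloor$. Let $\delta$ define a worst continuous scenario. Delete the nodes of $G_\sigma$ that cannot be reached from $(0,0)$, and let $\pi$ denote the distance from $(0,0)$ in this scenario. For $\theta\in[0,1)$, put $\pi^\theta(u)=\lfloor\pi(u)+\theta\rfloor$. If the entry $(j,t)$ belongs to a remaining job arc $(u,v)$, put
\[
\delta^\theta_{jt}=\lfloor\pi(u)+\theta+\hat c_{jt}\delta_{jt}\rfloor-\pi^\theta(u)\in\{0,\hat c_{jt}\},
\]
and put $\delta^\theta_{jt}=0$ otherwise. Then $\pi^\theta(v)\le\pi^\theta(u)+\underline c_{jt}+\hat c_{jt}\delta^\theta_{jt}$ on job arcs, and $\pi^\theta$ does not increase along waiting arcs. Under $\delta^\theta$, every schedule thus costs at least $\pi^\theta(n,T)\ge\lfloor\Adv_C(\sigma)\rfloor$. For uniform $\theta$, the mean of $\delta^\theta_{jt}$ is at most $\delta_{jt}$, so some $\delta^\theta$ respects the budget. This proves the identity. Membership in NP follows because $\Adv_C(\sigma)$ is the value of a linear program in $\delta$ and node potentials.

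For hardness, we give each job a set of \emph{free} slots with nominal cost zero and deviation one. Its other entries have nominal cost one and deviation zero. Let $\Gamma=1$. We claim that $\OPT=0$ if and only if each job $j$ can choose free slots $a_j<b_j$ so that no interval $[a_j,b_j]$ contains the interval of another job.

Given such intervals, sort the jobs by $a_j$. Then $(a_j)$ and $(b_j)$ are two schedules of nominal cost zero without a common entry, and one attack cannot hit both. Conversely, let $\Adv_D(\sigma)=0$. The schedules for $\sigma$ of nominal cost zero are closed under componentwise minimum and maximum, so there is an earliest one $(a_j)$ and a latest one $(b_j)$. If $a_j=b_j$, attacking $(j,a_j)$ would hit all of them. Hence $a_j<b_j$ for all $j$. No interval contains another, since both endpoints increase strictly along $\sigma$.

Given $\varphi$, create a \emph{zone} for each of the $2m$ literals. It consists of a first slot, two adjacent slots for each clause containing the literal, and a last slot. Between consecutive zones, put two slots that are the only free slots of a separator job. Each variable has a job whose free slots are the first and last slots of its two zones. Each clause has a job whose free slots are the slots created for that clause.

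An interval with ends in different zones contains the interval of a separator. A valid choice therefore assigns a whole zone to each variable job, and to each clause job its two slots in an unassigned zone. Every choice of this form is valid. Reading the assigned zones as the false literals, we see that such a choice exists if and only if $\varphi$ is satisfiable.
\end{proof}

Without deviations, unit durations lead to an assignment problem. This completes the following classification.

\begin{corollary}
Fix an integer $\Delta\ge0$. For unit durations and deviations at most $\Delta$, the robust problem with $\mathcal U_D(\Gamma)$ is in $\mathrm P$ if $\Delta=0$, NP-complete if $\Delta=1$, and $\Sigma_2^p$-complete if $\Delta\ge2$.
\end{corollary}

\subsection{Time-slot attacks: hardness and approximation}\label{sec:slot}

We now come to the setting of Theorem~4 of \citet{source}.

\begin{theorem}\label{thm:slot}
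Consider the uncertainty set $\tilde{\mathcal U}_D(\Gamma)$, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Approximation within a factor $n^{1-\varepsilon}$ is NP-hard for the adversarial problem and $\Sigma_2^p$-hard for the robust problem. This holds even if all durations are one and all scenario costs are at most $n$.
\item[(b)] A factor $n$ is achievable in polynomial time for the adversarial problem, and in polynomial time with an NP oracle for the robust problem.
\end{enumerate}
\end{theorem}

We prepare the proof with two lemmas. The first expresses the second-stage value as the number of tokens that survive a simple process.

\begin{lemma}\label{lem:token}
Let all durations be one, let $\bc$ be a nonnegative integer matrix, and place $M$ tokens on the first job of an order $\sigma$. For $t=0,\dots,T-1$, perform the following step simultaneously for all jobs $j$: if $j$ holds more than $c_{jt}$ tokens, pass the excess to the next job, or discard it if $j$ is last. Then $\min\{M,\rec(\sigma,\bc)\}$ tokens remain at the end.
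\end{lemma}

\begin{proof}
Let $g_t(i)$ be the number of tokens on the first $i$ jobs before step $t$. Then $g_t(0)=0$, and for $i\ge1$ we have $g_0(i)=M$ and
\[
g_{t+1}(i)=g_t(i)-\big(g_t(i)-g_t(i-1)-c_{\sigma(i)t}\big)^+=\min\{g_t(i),\ g_t(i-1)+c_{\sigma(i)t}\}.
\]
The least cost of scheduling the first $i$ jobs in the slots before $t$, truncated at $M$, has the same initial values and satisfies the same recursion.
\end{proof}

In the reduction, tokens repeatedly check the constraints of a formula, and failed checks drive them towards the end of the order. To ensure that the remaining tokens keep checking all constraints, we use a standard second-moment bound for hashing in the style of \citet{CW}.

\begin{lemma}\label{lem:hash}
Let $p\ge N$ be a prime, and partition $\mathbb F_p$ into $N$ classes of size at least $\lfloor p/N\rfloor$. Let $O$ be a set of at least $p$ polynomials of degree less than $\kappa$ over $\mathbb F_p$. Call $(a,b,e)\in\mathbb F_p^3$ \emph{balanced} for $O$ if every class contains $bf(a)+e$ for at least $|O|/(4N)$ polynomials $f\in O$. Then at most a fraction $8\kappa N^2/p$ of all triples are not balanced.
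\end{lemma}

\begin{proof}
Choose the triple uniformly. Fix a class, let $\eta\ge1/(2N)$ be its density, and let $X$ count the polynomials of $O$ mapped to it. The mean of $X$ is $\eta|O|$. Distinct polynomials $f,g$ agree at $a$ with probability at most $(\kappa-1)/p$. Conditioned on any $a$ at which they differ, their images are independent and uniform. Thus
\[
\operatorname{Var}X\le\eta|O|+\eta|O|^2(\kappa-1)/p\le\eta|O|^2\kappa/p.
\]
Chebyshev's inequality gives $\Pr[X<\eta|O|/2]\le4\kappa/(\eta p)\le8\kappa N/p$. A union bound over the classes finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slot}(a)]
Let $\varphi$ and $k$ be given. A \emph{check} is a set of literals, possibly with a condition on $x$. We use the following checks:
\begin{itemize}
\item every clause of $\varphi$ and every set $\{z_i,\neg z_i\}$, $i\in[m]$, without a condition;
\item for $i\in[k]$, the set $\{z_i\}$ with condition $x_i=1$ and the set $\{\neg z_i\}$ with condition $x_i=0$.
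\end{itemize}
For given $x$, a set $Z$ of literals \emph{violates} a check if it contains no literal of the check and the condition, if any, holds. Then $x$ is extendable if and only if some $Z$ with $|Z|\le m$ violates no check.

Let $N$ be the number of checks and $\kappa=\lceil7/\varepsilon\rceil$. Let $p$ be the least prime with $p\ge16\kappa N^2(m+1)$, which is at most twice this bound. Put
\[
M=p^\kappa,\qquad \rho=p^5M,\qquad B=m\rho.
\]
All nominal costs will lie in $\{0,1,M\}$, and we set $\tilde c_{jt}=M-\underline c_{jt}$. An attacked slot is called \emph{closed}. In the process of Lemma~\ref{lem:token}, a closed slot moves no token.

\emph{Jobs.} There are two jobs $\jin,\jout$ and $\rho+M$ numbered \emph{blocks}. Each block consists of a head job, pairs $u_i,v_i$ for $i\in[k]$, a job $w_\lambda$ for each of the $2m$ literals $\lambda$, and a tail job, in this order. The canonical order $\sigma_x$ lists $\jin$, the blocks, and $\jout$, where in every block $u_i$ precedes $v_i$ if $x_i=0$ and follows it if $x_i=1$. The \emph{word} of a block lists its jobs with each pair written as $u_iv_iu_i$. We have
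\begin{equation}\label{eq:size}
M\le n=(\rho+M)(2k+2m+2)+2\le p^{\kappa+6},\qquad\text{and so}\qquad n^{1-\varepsilon}\le p^{\kappa-1}=M/p.
\end{equation}
As before, the horizon consists of a test part followed by a main part.

\emph{Main part.} To \emph{push} a job $j$ means to append $B+1$ slots with nominal cost zero for $j$ and $M$ for all other jobs. If at most $B$ slots of the main part are closed, this moves all tokens of $j$ to the next job and has no other effect. To \emph{flush} a block means to push its jobs along its word. Under any canonical order, this moves all its tokens to the job after the block. To \emph{trim} a block means to do the same with cost one in place of zero for the head. This leaves one token on the head if there was any.

The main part starts by pushing $\jin$ and trimming blocks $1,\dots,M$ in this order. It continues with \emph{rounds} $r=0,\dots,\rho-1$ and ends by pushing $\jout$. In round $r$, we call block $r+\ell$ \emph{lane} $\ell$, for $\ell\in[M]$.

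The rounds are divided into $p^2M$ \emph{sweeps} of $p^3$ consecutive rounds, and the rounds of each sweep are labelled by the triples in $\mathbb F_p^3$. Identify the lanes with the polynomials of degree less than $\kappa$, and the checks with the classes of Lemma~\ref{lem:hash}. In a round labelled $(a,b,e)$, lane $f$ is given the check whose class contains $bf(a)+e$. Round $r$ consists of five steps.
\begin{enumerate}
\item In each lane, push the head. Then, for $i=1,\dots,k$, push $u_i,v_i$ if the check of the lane has condition $x_i=0$, push $v_i,u_i$ if it has condition $x_i=1$, and push $u_i,v_i,u_i$ otherwise.
\item For each literal $\lambda$, in the order of the jobs $w_\lambda$, append one \emph{literal slot}. Its nominal cost is zero for the jobs $w_\lambda$ of the lanes whose check contains $\lambda$, and $M$ for all other jobs. After this slot, push $w_\lambda$ in the other lanes.
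\item Push the tail of each lane.
\item Flush all blocks in decreasing order.
\item Trim blocks $r+2,\dots,r+M+1$ and then flush all later blocks, in increasing order.
\end{enumerate}

\emph{Effect of a round.} Fix a canonical order $\sigma_x$. Assume that all $M$ tokens are on $\jin$ at the start of the main part, and that at most $B$ slots of this part are closed. Tokens that reach $\jout$ are called \emph{lost}; they are discarded at the end. Before round $0$, the head of each lane holds one token. Inductively, suppose that before a round all tokens that are not lost lie on heads of lanes, at most one on each.

Let $Z$ be the set of literals whose slots are closed in this round. In step 1, a token passes all pairs unless the condition of its check fails, in which case it stops on the second job of the corresponding pair. In step 2, a token that has passed the pairs stops at the first $w_\lambda$ for which $\lambda$ belongs to both its check and $Z$. It therefore reaches the tail exactly if $Z$ violates its check, and step 3 then moves it to the next head. Step 4 advances all tokens by one block, which matches the renumbering of the lanes. Step 5 restores the induction hypothesis.

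In terms of lanes, a round thus does the following. Each token with a violated check moves up one lane. Then surplus tokens move up until no lane holds more than one. A token is lost when it moves beyond lane $M$.

\emph{If $x$ is extendable, all tokens can survive.} In every round, close the slots of the $m$ true literals of a satisfying extension. This closes $B$ slots, and no check is ever violated.

\emph{If $x$ is not extendable, fewer than $p$ tokens survive.} Suppose otherwise. Then at least $p$ lanes are occupied at the start of each sweep. Call a round \emph{good} if at most $m$ of its literal slots are closed and its label is balanced for the set $O$ of lanes occupied at the start of its sweep. At most $B/(m+1)=\rho-\rho/(m+1)$ rounds fail the first requirement. By Lemma~\ref{lem:hash} and the choice of $p$, at most $\rho/(2(m+1))$ rounds fail the second. Hence at least $\rho/(2(m+1))$ rounds are good, and at least $p^2M/(2(m+1))$ sweeps contain a good round.

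Let $\Phi$ be the sum of $M+1-\ell$ over the tokens that are not lost, where $\ell$ is the lane of the token. Every move by one lane decreases $\Phi$ by one, and initially $\Phi\le M^2$. In a good round some check is violated, and this check is given to at least $|O|/(4N)$ lanes of $O$. A token leaves each of these lanes during the sweep: either the lane is occupied when the good round starts, or it has been vacated before. At the start of the sweep, $\Phi\le M|O|$. The sweep therefore multiplies $\Phi$ by at most $1-1/(4NM)$. After the last round,
\[
\Phi\le M^2\exp\Big(-\frac{p^2}{8N(m+1)}\Big)\le p^{2\kappa}\exp(-2\kappa p)<1.
\]
So no token survives, which is a contradiction.

\emph{Test part.} Let $P$ be the concatenation of the words of all blocks. For $i\in[k]$, obtain $P_i^0$ from $P$ by replacing $u_iv_iu_i$ with $u_iv_i$ in every block, and obtain $P_i^1$ by replacing it with $v_iu_i$. The $2k+1$ \emph{test words} are
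\[
\jin P\,\jout,\qquad \jin P_i^0P_i^1\,\jout,\qquad \jin P_i^1P_i^0\,\jout\qquad(i\in[k]).
\]
Every canonical order is a subsequence of all test words. Conversely, an order that is a subsequence of the first word can fail to be canonical only if two blocks orient some pair $i$ differently. Say that the earlier block has $v_iu_i$ and the later one has $u_iv_i$. In an embedding into $\jin P_i^0P_i^1\jout$, the earlier pair must end in $P_i^1$. The later pair then lies entirely in $P_i^1$, which is impossible. The other case is symmetric. Hence the orders that are subsequences of all test words are exactly the canonical ones.

Let $R$ be the number of slots of the main part. The test part has a window of $R$ slots for each letter of the concatenation of the test words. In this window, the corresponding job has nominal cost zero and all other jobs have cost $M$. We set $\Gamma=(2k+1)R+B$. For fixed $\varepsilon$, the instance has polynomial size.

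\emph{If $\sigma$ is not canonical, then $\Adv(\sigma)\ge M$.} We close the main part and $2k$ windows. A schedule of cost less than $M$ must then put every job into an open window of its own. If $\jin$ is not first in $\sigma$, close all its windows but the first, which leaves no place for its predecessor. If $\jout$ is not last, proceed symmetrically. Otherwise, take a test word of which $\sigma$ is not a subsequence. Close the windows of $\jin$ in all earlier words and those of $\jout$ in all later words. The whole schedule would have to lie in the chosen word, which is impossible.

\emph{Canonical orders.} If $x$ is extendable, close the $2k+1$ windows of $\jin$ and the $B$ literal slots described above. No token moves in the test part, and all tokens survive. By Lemma~\ref{lem:token}, $\Adv(\sigma_x)\ge M$.

Now let $x$ not be extendable, and consider any scenario. If some test word has no completely closed window, there is a schedule of cost zero. Otherwise, at most $B$ slots of the main part are closed. Raising all costs in the test part to $M$ does not decrease the second-stage value, and afterwards fewer than $p$ tokens survive. By Lemma~\ref{lem:token}, $\Adv(\sigma_x)<p$.

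It is therefore $\Sigma_2^p$-hard to distinguish $\OPT<p$ from $\OPT\ge M$. For $k=0$ and the unique canonical order $\sigma$, it is NP-hard to distinguish $\Adv(\sigma)\ge M$ from $\Adv(\sigma)<p$. By \eqref{eq:size}, both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slot}(b)]
We compare the sum with its largest term. Let
\[
\mu(\sigma)=\max_{\bc\in\tilde{\mathcal U}_D(\Gamma)}\ \min_{(t_j)}\ \max_{j\in J}c_{jt_j},
\]
where the minimum is over the schedules for $\sigma$. Then $\mu(\sigma)\le\Adv(\sigma)\le n\mu(\sigma)$, and a scenario attaining $\mu(\sigma)$ satisfies $\rec(\sigma,\bc)\ge\mu(\sigma)$.

There are at most $2nT$ candidates $\theta$ for $\mu(\sigma)$. In a given scenario, a schedule with all terms below $\theta$ exists if and only if the greedy rule succeeds that starts each job in the earliest available slot of cost below $\theta$. We describe the runs of this rule by a digraph whose node $(i,t)$ means that slot $t$ is examined for job $j=\sigma(i)$. For $t<T$, the following arcs leave this node:
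\begin{itemize}
\item an arc of length zero to $(i,t+1)$ if $\underline c_{jt}\ge\theta$;
\item an arc of length one to $(i,t+1)$ if $\underline c_{jt}<\theta\le\underline c_{jt}+\tilde c_{jt}$;
\item an arc of length zero to $(i+1,t+d_j)$ if $\underline c_{jt}<\theta$ and $i<n$.
\end{itemize}
A run examines each slot at most once. Hence the adversary can make the rule fail if and only if there is a path of length at most $\Gamma$ from $(1,0)$ to a node with $t\ge T$, and the arcs of length one specify the slots to attack. This computes $\mu(\sigma)$ and a scenario attaining it in polynomial time.

Consequently, an order $\sigma^*$ minimizing $\mu$ can be found in polynomial time with an NP oracle. It satisfies $\Adv(\sigma^*)\le n\mu(\sigma^*)\le n\OPT$.
\end{proof}

An NP oracle also suffices to evaluate $\Adv(\sigma)$ exactly. Part (a) thus has the following consequence for methods that are built on an integer programming solver.

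\begin{corollary}
Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle always finds an order of value at most $n^{1-\varepsilon}\OPT$ under time-slot attacks.
\end{corollary}

\section{Conclusions}\label{sec:concl}

We have confirmed the conjecture of \citet{source} for attacks on single coefficients and for attacks on time slots. In the base model with unit durations, the bound on the deviations decides whether the robust problem is polynomial, NP-complete or $\Sigma_2^p$-complete. Under time-slot attacks, the best approximation factor is $n^{1-o(1)}$ for the adversarial problem, and also for the robust problem with an NP oracle, unless the polynomial hierarchy collapses.

Two questions remain. Our reduction for the base model has only an additive gap of one, so it does not determine how well the adversarial problem of that model can be approximated. We have also not treated the variant in which the only available attack raises all start costs of one job.

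\begin{thebibliography}{99}

\bibitem[Bertsimas and Sim(2004)]{BS}
D.~Bertsimas and M.~Sim. The price of robustness. \emph{Operations Research}, 52(1):35--53, 2004.

\bibitem[Boggio Tomasaz et~al.(2024)]{BCCH}
A.~Boggio Tomasaz, M.~Carvalho, R.~Cordone, and P.~Hosteins. On the completeness of several fortification-interdiction games in the polynomial hierarchy. arXiv:2406.01756, 2024.

\bibitem[Carter and Wegman(1979)]{CW}
J.~L. Carter and M.~N. Wegman. Universal classes of hash functions. \emph{Journal of Computer and System Sciences}, 18(2):143--154, 1979.

\bibitem[Fulkerson and Harding(1977)]{FH}
D.~R. Fulkerson and G.~C. Harding. Maximizing the minimum source-sink path subject to a budget constraint. \emph{Mathematical Programming}, 13:116--118, 1977.

\bibitem[Goerigk et~al.(2022)]{GLW}
M.~Goerigk, S.~Lendl, and L.~Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022.

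\bibitem[Gr\"une and Wulf(2023)]{GW}
C.~Gr\"une and L.~Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.

\bibitem[Gr\"une et~al.(2026)]{GJOW}
C.~Gr\"une, B.~Johannes, J.~B. Orlin, and L.~Wulf. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350, 2026.

\bibitem[Pan and Schild(2016)]{PS}
F.~Pan and A.~Schild. Interdiction problems on planar graphs. \emph{Discrete Applied Mathematics}, 198:215--231, 2016. arXiv:1305.1407.

\bibitem[Poss et~al.(2026)]{PKGH}
M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

\bibitem[Rodr\'iguez-Ballesteros et~al.(2026)]{source}
S.~Rodr\'iguez-Ballesteros, J.~Alcaraz, L.~Anton-Sanchez, M.~Goerigk, and D.~Henke. A robust optimization approach for scheduling with uncertain start-time dependent costs. arXiv:2604.15161, 2026.

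\bibitem[Stockmeyer(1976)]{Sto}
L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem[Wrathall(1976)]{Wra}
C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1):23--33, 1976.

\bibitem[Zeng and Zhao(2013)]{ZZ}
B.~Zeng and L.~Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. \emph{Operations Research Letters}, 41(5):457--461, 2013.

\end{thebibliography}

\end{document}
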